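\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Exact laws of diagonal scaling in finite samples:\\ the binomial variable behind Wendel's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Wendel's formula, the sample covariance matrix of $n$ sign-symmetric observations in dimension $p$ admits a diagonal scaling with probability $\PP\{\mathrm{Bin}(p-1,1/2)<n\}$. We ask whether a binomial variable is really present in the scaling problem, and we find one in the spectrum of the scaled matrix. For Gaussian data, conditioning on it gives exact laws for all $n$ and $p$. For an arbitrary covariance matrix with random signs, the population variance of the weighted sum is a pivot; the case $n=1$ is the theorem of Pillai and Meng. For the identity covariance, the whole weight vector is built from conditionally independent inverse Gaussian and normal variables. In that case the scaling, given that it exists, is strongly inconsistent exactly when $n/p\to0$.
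\end{abstract}

\section{Main results}

Let $X$ be a random $n\times p$ data matrix with columns $x_1,\dots,x_p$, and put $S=X^\top X/n$. No relation between $n\ge1$ and $p\ge1$ is assumed. Write $\R_+=(0,\infty)$ and fix $b\in\R_+^p$ with $\sum_ib_i=p$. The diagonal scaling of $S$ is a vector $\hat w\in\R_+^p$ such that
\begin{equation}\label{eq:scaling}
\hat WS\hat W\one=b,\qquad \hat W=\diag(\hat w).
\end{equation}
It minimizes the strictly convex function $\frac12w^\top Sw-\sum_ib_i\log w_i$, so there is at most one. There is one if $S$ is positive definite \cite{MO}. We denote by $\cE$ the event that $\hat w$ exists. In finance, $\hat w$ is known as a risk budgeting portfolio, or a risk parity portfolio if $b=\one$ \cite{MRT}.

Sei \cite{Sei} applied the replica method to (\ref{eq:scaling}) with $b=\one$, a spiked Gaussian population and $n/p\to\alpha\ge1$. That paper predicts that the angle between $\hat w$ and its population version $w_0$ tends neither to $0$ (consistency) nor to $\pi/2$ (strong inconsistency). It leaves open the range $0\le\alpha<1$ and the distribution of the weights. It also observes that, for the identity covariance, Wendel's theorem \cite{Wendel} gives
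\begin{equation}\label{eq:wendel}
\PP(\cE)=\sum_{k=0}^{n-1}\pi_k,\qquad \pi_k=\binom{p-1}{k}2^{-(p-1)}.
\end{equation}

The right side is the probability that a binomial variable is less than $n$, although no such variable is visible in (\ref{eq:scaling}). Is there one, and what does it say about $\hat w$?

On $\cE$, consider the scaled matrix $\hat A=(\hat w_iS_{ij}\hat w_j/\sqrt{b_ib_j})$. By (\ref{eq:scaling}), it has the eigenvalue $1$ with eigenvector $(\sqrt{b_i})$. Let $\lambda_1,\dots,\lambda_{p-1}\ge0$ be the other eigenvalues. Given the data, toss $p-1$ independent coins whose probabilities of heads are $\lambda_j/(1+\lambda_j)$, and let
\[
K=\text{the number of heads}.
\]
Since $\hat A$ has rank at most $n$, we have $K<\min(n,p)$. In the theorems below, $0\le k<\min(n,p)$. Call $X$ \emph{sign-symmetric} if changing the sign of any column preserves its law.

\begin{theorem}\label{thm:binomial}
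Let $X$ be sign-symmetric, and let any $\min(n,p)$ of its columns be linearly independent almost surely. Then
\[
\PP(\cE\cap\{K=k\})=\pi_k .
\]
\end{theorem}

Thus each term of (\ref{eq:wendel}) is a probability determined by the spectrum of $\hat A$. Neither independence nor moments are needed.

Next let the rows of $X$ be independent $N_p(0,\Sigma)$ vectors, and define
\[
Q=\frac{\hat w^\top\Sigma\hat w}{p},\qquad Q^*=\frac{(S\hat w)^\top\Sigma^{-1}(S\hat w)}{p}.
\]
Since $\hat w^\top S\hat w=p$, the variable $Q$ is the ratio of the true variance of the weighted sum to its sample variance. For $\Sigma=I$, it is the order parameter $Q$ of \cite{Sei}. By the Cauchy--Schwarz inequality, $QQ^*\ge1$, with equality if and only if $\hat w$ is proportional to $w_0$.

\begin{theorem}\label{thm:pivot}
Let $\Sigma=\diag(\epsilon)\Sigma_0\diag(\epsilon)$, where $\Sigma_0$ is any positive definite matrix and $\epsilon$ is uniform on $\{\pm1\}^p$. Given $\Sigma$, let the rows of $X$ be independent $N_p(0,\Sigma)$. Then, conditionally on $\cE$ and $K=k$,
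\begin{equation}\label{eq:pivot}
(Q,Q^*)\overset{d}{=}\left(\frac{n}{V_1}\Bigl(1+\frac{V_2}{V_3}\Bigr),\ \frac{V_1+V_4}{n}\right),
\end{equation}
where $V_1\sim\chi^2_{n-k}$, $V_2\sim\chi^2_k$, $V_3\sim\chi^2_{n-k+1}$ and $V_4\sim\chi^2_{p-1-k}$ are independent, and $\chi_0^2=0$. In particular, the law of $(Q,Q^*)$ given $\cE$ depends on neither $\Sigma_0$ nor $b$.
\end{theorem}

One may equivalently keep $\Sigma$ fixed and choose $\hat w$ uniformly among all real solutions of (\ref{eq:scaling}), whose number is almost surely $2^p\sum_{k<n}\pi_k$. For $n=1$ the real solutions are $\pm(b_i/(\sqrt p\,x_i))_i$. With $\omega=b/p$, the first coordinate of (\ref{eq:pivot}) then reads
\begin{equation}\label{eq:PM}
\sum_{i,j}\frac{\omega_i\omega_j\Sigma_{ij}}{x_ix_j}\sim\frac1{\chi^2_1}
\qquad\text{for }x\sim N_p(0,\Sigma).
\end{equation}
This was conjectured by Drton and Xiao \cite{DX} and proved by Pillai and Meng \cite{PM}. Theorem~\ref{thm:pivot} extends their result to every sample size, and its proof does not use (\ref{eq:PM}).

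The first coordinate of (\ref{eq:pivot}) is also familiar from least squares with $k$ Gaussian regressors, where it is the ratio of the prediction error to the training error (cf.\ \cite{BF}). So diagonal scaling overfits exactly as a regression on $K$ variables does.

For the identity covariance we obtain the law of the whole vector. Let $\phi$ be the standard normal density. Let $\mathrm{IG}(\theta)$ be the inverse Gaussian law with density $\theta t^{-3/2}\phi((t-\theta)/\sqrt t)$ on $\R_+$, whose mean is $\theta$.

\begin{theorem}\label{thm:law}
Let the entries of $X$ be independent $N(0,1)$. Draw $\gamma$ from the gamma law with shape $n-k$ and scale $1$. Independently, draw a set $L\subset\{1,\dots,p\}$ of size $k+1$ with probability proportional to $\sum_{i\in L}b_i$. Given these, draw $T_i\sim\mathrm{IG}(\gamma b_i/p)$ and $Z_i\sim N(0,1)$, all independently. Then, conditionally on $\cE$ and $K=k$,
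\[
\hat w\overset{d}{=}\frac{\sqrt{np}}{\gamma}\Bigl(\sqrt{T_i+1_{\{i\in L\}}Z_i^2}\Bigr)_{i=1}^p .
\]
\end{theorem}

To our knowledge, no finite-sample law of $\hat w$ was available apart from the cases $n=1$ and $p\le2$, in which (\ref{eq:scaling}) has an elementary solution.

Exact laws also give high-dimensional limits, including the range $\alpha<1/2$ where $\cE$ is exponentially rare. Conditioning on $\cE$ amounts to choosing the signs of the variables uniformly among those for which a scaling exists, as in the Cover--Efron model of random cones \cite{CE}. In both corollaries, $p\to\infty$, $n/p\to\alpha\in[0,\infty)$, all laws are conditional on $\cE$, and $Z\sim N(0,1)$.

\begin{corollary}\label{cor:Q}
In Theorem~\ref{thm:pivot}, let $\Sigma_0$ and $b$ depend arbitrarily on $p$.
\begin{itemize}
\item[(a)] If $\alpha>1/2$, then $Q\to(1-\frac1{2\alpha})^{-2}$ in probability.
\item[(b)] If $(2n-p)/\sqrt p\to\xi\in\R$, then $\sqrt{p/Q}$ converges in law to $\xi-Z$ conditioned to be positive.
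\item[(c)] If $\alpha<1/2$ and $n\to\infty$, then $n/\sqrt Q$ converges in law to an exponential variable with mean $(1-\alpha)/(1-2\alpha)$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:cos}
Let $\Sigma=I$ and $b=\one$, and let $\rho$ be the cosine of the angle between $\hat w$ and $w_0=\one$. Then, in probability,
\begin{equation}\label{eq:cos}
\rho\to\begin{cases}\sqrt{2\alpha/\pi}&\text{if }0\le\alpha\le1/2,\\[2pt]
\E\sqrt{Z^2+4\alpha-2}\,\big/\,(2\sqrt\alpha)&\text{if }\alpha\ge1/2.\end{cases}
\end{equation}
If $\alpha=0$, then
\begin{equation}\label{eq:hdlss}
\E[\rho\mid\cE]=(1+o(1))\,\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2+1)}\cdot\frac{n+\log p}{\sqrt p}.
\end{equation}
\end{corollary}

Hence strong inconsistency holds if and only if $\alpha=0$. The main term of (\ref{eq:hdlss}) is smallest at $n\sim\log p$, so the smallest sample is not the worst one.

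Theorem~\ref{thm:binomial} comes from a deterministic identity. For $J\subset\{1,\dots,p\}$, let $\rk J$ be the rank of $\{x_i\}_{i\in J}$. The Poincar\'e polynomial of the arrangement of hyperplanes $x_i^\perp$ is
\[
\mathcal P(t)=\sum_J(-1)^{|J|}(-t)^{\rk J}.
\]
Let $\mathcal W$ be the set of solutions of (\ref{eq:scaling}) in $\R^p$, and put $A=A(w)=(w_iS_{ij}w_j/\sqrt{b_ib_j})$.

\begin{proposition}\label{prop:poincare}
For every real matrix $X$ with nonzero columns,
\[
\sum_{w\in\mathcal W}\frac{\det(I+tA)}{\det(I+A)}=\mathcal P(t).
\]
\end{proposition}

The weights $1/\det(I+A)$ were introduced by Mart\'inez and Ortega-Moreno \cite{MOM1,MOM2} in their solution of the polarization problem, and the constant term above belongs to their work. We borrow from \cite{MOM1} both the use of the Euler--Jacobi theorem and the idea of perturbing to the nonsingular case. There are analogous decompositions of $\mathcal P$ by conic intrinsic volumes \cite{KS} and by metric projections \cite{Kab,LP}.

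Section~\ref{sec:proof} derives the theorems from three lemmas. Section~\ref{sec:examples} compares them with direct calculations and with the replica formulas, and Section~\ref{sec:discussion} lists what remains open. The lemmas and corollaries are proved in the appendices.

\section{Proof based on the joint density}\label{sec:proof}

We first sum over sign patterns to obtain Theorem~\ref{thm:binomial}. We then compute the joint density of $(K,\hat w)$ for Gaussian data. Comparing the two for all $n$ gives a moment problem, whose solution is Theorem~\ref{thm:pivot}.

We write $M_J$ for the principal submatrix of $M$ indexed by $J$. An empty determinant is $1$.

\subsection{Summation over sign patterns}

\begin{lemma}\label{lem:minor}
If $S$ is positive definite, then for every $J\subset\{1,\dots,p\}$,
\[
\sum_{w\in\mathcal W}\frac{\det A_J}{\det(I+A)}=1 .
\]
\end{lemma}

Let $\bar J$ be the set of $j$ such that $x_j$ lies in the span of $\{x_i\}_{i\in J}$. A set $F$ with $\bar F=F$ is called a flat.

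\begin{lemma}\label{lem:flat}
If the columns of $X$ are nonzero, then for every flat $F$,
\begin{equation}\label{eq:flat}
\sum_{w\in\mathcal W}\frac{\det(I-A_F)}{\det(I+A)}=1_{\{F=\emptyset\}}.
\end{equation}
\end{lemma}

To prove Proposition~\ref{prop:poincare}, put $c_J=\sum_{w}\det A_J/\det(I+A)$. Expanding (\ref{eq:flat}) in principal minors gives
\[
\sum_{J\subset F}(-1)^{|J|}(c_J-1)=0
\]
for every flat $F$. Group the sets $J$ according to $\bar J$. Induction on the rank of $F$ shows that $\sum_{\bar J=F}(-1)^{|J|}(c_J-1)=0$. Multiply this by $(-t)^{\rk F}$ and sum over $F$. Since $c_J=0$ unless $\rk J=|J|$, the result is $\sum_Jc_Jt^{|J|}=\mathcal P(t)$, which is the proposition.

For Theorem~\ref{thm:binomial}, note that on $\cE$,
\begin{equation}\label{eq:pgf}
\E[t^K\mid X]=\prod_j\frac{1+t\lambda_j}{1+\lambda_j}=\frac2{1+t}\,\frac{\det(I+t\hat A)}{\det(I+\hat A)}.
\end{equation}
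A vector $w$ with signs $\epsilon$ belongs to $\mathcal W$ if and only if $(|w_i|)$ is the diagonal scaling for the data $X\diag(\epsilon)$. The scaled matrix of those data is then $A(w)$. By sign symmetry and Proposition~\ref{prop:poincare},
\[
\E[t^K;\cE]=2^{1-p}\,\E[\mathcal P(t)]/(1+t).
\]
Under the hypothesis of the theorem, $\rk J=\min(|J|,n)$. Hence $\mathcal P(t)=(1+t)\sum_{k<n}\binom{p-1}kt^k$, and Theorem~\ref{thm:binomial} follows.

\subsection{The joint density}

Put $\hat v=\hat w/\sqrt{np}$ and $G=X^\top X$. For $v\in\R_+^p$ define
\begin{gather*}
y_i=\frac{b_i}{pv_i},\qquad D=\diag(y_i/v_i),\\
a=v^\top\Sigma v,\qquad c=y^\top\Sigma^{-1}y,\qquad \Sigma^v=\Sigma-\frac{\Sigma vv^\top\Sigma}{a}.
\end{gather*}
Then $v^\top y=1$, and (\ref{eq:scaling}) becomes $G\hat v=y(\hat v)$. Moreover $Q=n\,a(\hat v)$ and $Q^*=c(\hat v)/n$. For $0\le k<p$ let
\[
m_k(v)=\frac{2a}{(2\pi)^{p/2}\sqrt{\det\Sigma}}\sum_{|J|=k}\det(\Sigma^v_J)\prod_{i\notin J}D_{ii}.
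\]
This function is nonnegative and homogeneous of degree $2-2(p-k)$. It does not depend on $n$.

\begin{lemma}\label{lem:density}
Fix a positive definite $\Sigma$, and let the rows of $X$ be independent $N_p(0,\Sigma)$. Let $R>0$ be independent of the data and the coins, with $R^2\sim\chi^2_{n+1}$. Put $\gamma=R/\sqrt{a(\hat v)}$. Then, for $0\le k<\min(n,p)$,
\begin{equation}\label{eq:density}
\PP(\cE,\ K=k,\ \hat v\in\mathrm dv,\ \gamma\in\mathrm ds)
=\frac{s^n}{(n-k-1)!}\,m_k(v)\,e^{-(s^2a+c)/2}\dd v\dd s .
\end{equation}
\end{lemma}

We will use two probability densities on $\R_+$:
\[
q^-_\theta(z)=\frac{2\theta}{z^2}\,\phi\Bigl(z-\frac\theta z\Bigr),\qquad
q^+_\theta(z)=2\phi\Bigl(z-\frac\theta z\Bigr).
\]
The first is the density of $\sqrt T$ for $T\sim\mathrm{IG}(\theta)$. The second is that of $\sqrt{T+Z^2}$, where $Z\sim N(0,1)$ is independent of $T$; see \cite{JSW}. Indeed, $q_\theta^+=(z^2/\theta)q^-_\theta$, and differentiating $\E e^{-uT}=\exp\{\theta(1-\sqrt{1+2u})\}$ gives
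\[
\E[(T/\theta)e^{-uT}]=(1+2u)^{-1/2}\,\E e^{-uT}.
\]

\subsection{Derivation of Theorem~\ref{thm:pivot} and Theorem~\ref{thm:law}}

Let $\Sigma$ be as in Theorem~\ref{thm:pivot}, and fix $k<p$. For $s,t>0$ put
\[
M(s,t)=\E_\Sigma\int_{\R_+^p}m_k(v)\,e^{-(s^2a+t^2c)/2}\dd v .
\]
For every sample size $n>k$, the data satisfy the hypotheses of Theorem~\ref{thm:binomial}. Integrating (\ref{eq:density}) and averaging over $\Sigma$ therefore gives
\[
\int_0^\infty s^nM(s,1)\dd s=\pi_k\,(n-k-1)!\qquad(n=k+1,k+2,\dots).
\]
The function $M$ does not depend on $n$. Hence the measure $\pi_k^{-1}s^{k+1}M(s,1)\dd s$ has $j$th moment $j!$ for every $j\ge0$. The exponential law is determined by its moments, so
\[
M(s,1)=\pi_ks^{-k-1}e^{-s}.
\]
This holds first for almost every $s$, and then for every $s$ by monotonicity. By (\ref{eq:density}), it follows that
\begin{equation}\label{eq:gamma}
\gamma\sim\mathrm{Gamma}(n-k,1)\quad\text{given $\cE$ and $K=k$}.
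\end{equation}
The substitution $v\mapsto tv$ multiplies $a$ by $t^2$, $c$ by $t^{-2}$ and $m_k(v)\dd v$ by $t^{2k+2-p}$. Therefore
\begin{equation}\label{eq:laplace}
M(s,t)=t^{2k+2-p}M(st,1)=\pi_k\,s^{-k-1}\,t^{-(p-1-k)}\,e^{-st}.
\end{equation}

Let $\nu$ be the image of $m_k(v)\dd v\,\PP(\mathrm d\Sigma)$ under the map $(a,c)$. Its Laplace transform at $(s^2/2,t^2/2)$ is (\ref{eq:laplace}). Let $\nu'$ be the image of the measure
\[
2\pi_k(2\pi)^{-p/2}\,r^{-2}\dd r\dd\beta\dd\zeta
\quad\text{on }\R_+\times\R^k\times\R^{p-1-k}
\]
under $a=r^{-2}+\|\beta\|^2$, $c=r^2+\|\zeta\|^2$. Since $q^-_{st}$ integrates to one,
\[
\sqrt{2/\pi}\int_0^\infty r^{-2}e^{-(s^2r^{-2}+t^2r^2)/2}\dd r=e^{-st}/s.
\]
The integrals over $\beta$ and $\zeta$ are Gaussian, and we find that $\nu'$ also has the Laplace transform (\ref{eq:laplace}). Hence $\nu=\nu'$.

Integrating (\ref{eq:density}) over $s$ shows that the law of $(a(\hat v),c(\hat v))$ given $\cE$ and $K=k$ is proportional to $a^{-(n+1)/2}e^{-c/2}\,\nu(\mathrm da,\mathrm dc)$. Replace $\nu$ by $\nu'$ and put $\beta=\tau/r$. Then
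\[
a=\frac{1+\|\tau\|^2}{r^2},\qquad c=r^2+\|\zeta\|^2,
\]
and the density of $(r,\tau,\zeta)$ is proportional to
\[
r^{n-k-1}e^{-r^2/2}\cdot(1+\|\tau\|^2)^{-(n+1)/2}\cdot e^{-\|\zeta\|^2/2}.
\]
Thus $r^2$, $\|\tau\|^2$ and $\|\zeta\|^2$ are independent, with the laws of $V_1$, $V_2/V_3$ and $V_4$. This proves Theorem~\ref{thm:pivot}.

Now let $\Sigma=I$. Then $a\det\Sigma^v_J=\sum_{j\notin J}v_j^2$ and $v_j^2D_{jj}=b_j/p$. Writing $L=J\cup\{j\}$ and $b_L=\sum_{i\in L}b_i$, we obtain
\[
m_k(v)=\frac{2}{(2\pi)^{p/2}}\sum_{|L|=k+1}\frac{b_L}p\prod_{i\notin L}D_{ii}.
\]
In (\ref{eq:density}), substitute $z=sv$ and $\theta_i=sb_i/p$. Then
\[
\mathrm dv=s^{-p}\,\mathrm dz,\qquad D_{ii}=\frac{s\theta_i}{z_i^2},\qquad
s^2a+c=2s+\sum_i\Bigl(z_i-\frac{\theta_i}{z_i}\Bigr)^2 .
\]
Consequently, on $\cE\cap\{K=k\}$, the density of $(\gamma,\gamma\hat v)$ at $(s,z)$ is
\begin{equation}\label{eq:product}
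\frac{s^{n-k-1}e^{-s}}{(n-k-1)!}\sum_{|L|=k+1}\frac{2^{1-p}\,b_L}{p}
\prod_{i\in L}q^+_{\theta_i}(z_i)\prod_{i\notin L}q^-_{\theta_i}(z_i).
\end{equation}
The coefficients $2^{1-p}b_L/p$ add up to $\pi_k$. Since $\hat w=\sqrt{np}\,\hat v$, this proves Theorem~\ref{thm:law}.

\section{Examples}\label{sec:examples}

The following checks are analytic; we report no simulations.

\begin{example}
Let $n=2$, $p=3$ and $b=\one$, and let the $x_i$ make angles of $-60$, $0$ and $60$ degrees with a fixed axis. There are six real solutions. For each of them, the diagonal of $A$ is a permutation of $(4/3,1/3,4/3)$, so the eigenvalues are $0$, $1$ and $2$. The sum in Proposition~\ref{prop:poincare} is $6(1+t)(1+2t)/6=1+3t+2t^2$, which is $\mathcal P(t)$.
\end{example}

\begin{example}
Let $p=2\le n$, $b=\one$ and $\Sigma=I$. Put $B=(1+S_{12}/\sqrt{S_{11}S_{22}})/2$. Solving (\ref{eq:scaling}) gives $\hat w_i^{-2}=2BS_{ii}$ and $\PP(K=0\mid X)=B$. The variable $B$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac{n-1}2)$ and is independent of $\operatorname{tr}G\sim\chi^2_{2n}$. Conditioning on $K=0$ or $K=1$ adds one to its first or second parameter, respectively. Hence $nQ^*=B\operatorname{tr}G$ has the law $\chi^2_{n+1}$ given $K=0$ and $\chi^2_{n-1}$ given $K=1$. This agrees with (\ref{eq:pivot}).
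\end{example}

\begin{example}
Let $\Sigma=I$, $b=\one$ and $\alpha\ge1$. Corollary~\ref{cor:Q}(a) confirms the replica value of $Q$ in \cite{Sei}. The replica value of the cosine, in Claim~1 there, is slightly too large. Indeed, Jensen's inequality bounds the limit in (\ref{eq:cos}) by
\[
\sqrt{1-\frac1{4\alpha}}<\frac{1-\frac3{8\alpha}}{\sqrt{1-\frac1{2\alpha}}}.
\]
At $\alpha=1$ the limit is about $0.849$, and the replica value is about $0.884$. The simulated median in Figure~4(a) of \cite{Sei} is close to the former.
\end{example}

\section{Discussion}\label{sec:discussion}

The binomial variable in Wendel's formula can be read from the spectrum of the scaled matrix, and for Gaussian data it acts as a number of degrees of freedom. Three problems remain.

First, our explicit laws rely on sign symmetry. For a fixed non-diagonal $\Sigma$, such as the spike model of \cite{Sei}, Lemma~\ref{lem:density} still gives the exact density of the positive solution. We have no representation like Theorem~\ref{thm:law} for that case.

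Second, only Theorem~\ref{thm:binomial} is free of the Gaussian assumption. We do not know whether the limit $\sqrt{2\alpha/\pi}$ persists for other symmetric entries with finite variance.

Third, the agreement between $Q$ and the error ratio of a regression on $K$ variables was obtained from a Laplace transform. A coupling that explains it would also give another proof of (\ref{eq:PM}).

\appendix
\section*{Appendix}

\section{Proof of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
We use the following case of the Euler--Jacobi theorem \cite[p.~671]{GH}. Suppose that $p$ quadratic polynomials on $\mathbb C^p$ have exactly $2^p$ common zeros, and that their Jacobian determinant $\Delta$ is nonzero at each. Then the sum $\mathcal R(g)=\sum_wg(w)/\Delta(w)$ over these zeros vanishes for every polynomial $g$ of degree less than $p$.

In this proof, put $y=Sw$, and take the polynomials $w_iy_i-b_i$. They have exactly one common zero in each open orthant, by \cite{MO} after a change of signs. There are no other zeros. Indeed, the imaginary part $h$ of a zero $w$ satisfies $(Sh)_i=-b_ih_i/|w_i|^2$, and $h^\top Sh\ge0$ forces $h=0$. At a zero,
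\[
\Delta=\det(I+A)\prod_iy_i\ne0,\qquad \det A_J=\det S_J\prod_{i\in J}\frac{w_i}{y_i}.
\]
The sum in the lemma is therefore
\[
c_J=\det S_J\cdot\mathcal R\Bigl(\prod_{i\in J}w_i\prod_{i\notin J}y_i\Bigr).
\]

Fix $j\notin J$, and let $(\sigma_{il})_{i,l\notin J}$ be the Schur complement of $S_J$ in $S$. Then $\sigma_{jj}=\det S_{J\cup\{j\}}/\det S_J$, and we have the identity of linear forms
\[
y_j-S_{j,J}S_J^{-1}y_J=\sum_{l\notin J}\sigma_{jl}w_l .
\]
Multiply it by $g=\prod_{i\in J}w_i\prod_{i\notin J\cup\{j\}}y_i$ and apply $\mathcal R$. Every term other than $y_jg$ and $\sigma_{jj}w_jg$ contains a factor $w_iy_i$, which equals $b_i$ on $\mathcal W$. Such a term agrees on $\mathcal W$ with a polynomial of degree $p-2$, so it contributes zero. Thus $\mathcal R(y_jg)=\sigma_{jj}\mathcal R(w_jg)$, that is, $c_J=c_{J\cup\{j\}}$.

Hence the $2^p$ numbers $c_J$ are equal. Since $\sum_J\det A_J=\det(I+A)$, their sum is $|\mathcal W|=2^p$, so each of them is $1$.
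\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Rescale $X$ so that $S=X^\top X$. For $\delta>0$, Lemma~\ref{lem:minor} shows that (\ref{eq:flat}) holds with $S+\delta I$ in place of $S$. That sum has one term for each orthant, and we let $\delta\to0$ in each.

If the orthant contains a solution for $\delta=0$, the term converges to the corresponding term of (\ref{eq:flat}). This follows from the implicit function theorem, since $S+\diag(b_i/w_i^2)$ is nonsingular. It remains to show that the other terms tend to zero.

Consider an orthant without a solution for $\delta=0$. After changing signs, we may assume that it is $\R_+^p$. Let $w$ and $A$ refer to $S+\delta I$, and put $u=Xw$. Then
\begin{equation}\label{eq:perturbed}
b_i=w_i\,x_i^\top u+\delta w_i^2,\qquad \|u\|^2+\delta\|w\|^2=p .
\end{equation}
Any finite limit point of $w$ would be a solution for $\delta=0$. Hence every sequence $\delta\to0$ has a subsequence along which $w_i\to\infty$ for $i$ in a nonempty set $U$, while the other coordinates stay bounded. It suffices to work along such a subsequence.

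\emph{Case 1: there is $j\in U\setminus F$.} Since $F$ is a flat, the distance $d$ from $x_j$ to the span of $\{x_i\}_{i\in F}$ is positive. For $J\subset F$, the Schur complement formula gives
\[
\det(I+A)\ge\det A_{J\cup\{j\}}\ge\frac{w_j^2d^2}{b_j}\det A_J .
\]
So $\det A_J/\det(I+A)\to0$ for all $J\subset F$, and the term tends to zero.

\emph{Case 2: $U\subset F$.} Let $Y$ be the matrix with columns $w_ix_i/\sqrt{b_i}$ for $i\in F$, and let $N=\diag(\delta w_i^2/b_i)_{i\in F}$. Then $A_F=Y^\top Y+N$, and $N$ is bounded by (\ref{eq:perturbed}). Define a fixed nonzero vector $e\in\R^F$ by $e_i=\sqrt{b_i}\,1_{\{i\in U\}}$.

Let $u'$ be the projection of $u$ onto the span $H$ of $\{x_i\}_{i\in U}$. For $i\in U$, we have $x_i^\top u'=x_i^\top u=(b_i-\delta w_i^2)/w_i\to0$. Hence $u'\to0$, and
\[
e=Y^\top u'+Ne+o(1).
\]
Indeed, the coordinates in $U$ agree exactly by (\ref{eq:perturbed}), and the other columns of $Y$ are bounded. It follows that
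\[
(I-A_F)e=Y^\top(u'-Ye)+o(1).
\]
The vector $Ye=\sum_{i\in U}w_ix_i=u-\sum_{i\notin U}w_ix_i$ lies in $H$ and is bounded. Thus $u'-Ye$ is a combination of $\{x_i\}_{i\in U}$ with bounded coefficients. As $w_i\to\infty$ on $U$, it equals $Yh$ for some $h\to0$. Since $Nh\to0$, we obtain $(I-A_F)e=A_Fh+o(1)$.

Put $C=(I+A_F)^{-1}(I-A_F)$. The matrices $(I+A_F)^{-1}$, $(I+A_F)^{-1}A_F$ and $C$ all have norm at most one. Therefore $Ce\to0$, and so $\det C\to0$. Finally, $\det(I+A)\ge\det(I+A_F)$, so the term is at most $|\det C|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
This is a Kac--Rice computation. Fix $v$. The vector $Xv\sim N_n(0,aI)$ is independent of $X-Xv(\Sigma v)^\top/a$, whose rows are independent $N_p(0,\Sigma^v)$. Rotate $\R^n$ so that $Xv$ is a positive multiple $r$ of the first coordinate vector. This gives the standard decomposition
\[
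G=hh^\top+G',\qquad h=r\Sigma v/a+\zeta .
\]
Here $r^2\sim a\chi^2_n$, $\zeta\sim N_p(0,\Sigma^v)$, and $G'$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma^v$. These three are independent.

Since $G'v=0$ and $h^\top v=r$, the vector $g=Gv$ equals $rh$. So $G=gg^\top/(v^\top g)+G'$, with $G'$ independent of $g$. On $\{v^\top g>0\}$, the density of $g$ is
\[
f_v(g)=\frac{(v^\top g)^{(n-p-1)/2}\,a^{(1-n)/2}}{2^{n/2}\Gamma(\frac n2)(2\pi)^{(p-1)/2}\sqrt{\det\Sigma}}
\exp\Bigl(-\frac{g^\top\Sigma^{-1}g}{2v^\top g}\Bigr).
\]
For $\Sigma=I$ this holds because the component of $g$ along $v$ is $r^2/\sqrt a$, and given $r$ the orthogonal component is $N_{p-1}(0,r^2I)$. The general case follows by a linear change of variables.

For every $X$, the map $\Phi(v)=Gv-y(v)$ has the positive definite derivative $G+D$ on the convex set $\R_+^p$. It is therefore a diffeomorphism onto an open set. Take $t\in[0,1]$ and a continuous function $\psi$ with compact support in $\R_+^p$. Define
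\[
\Psi(z)=\psi(v)\,\frac{\det(D+tG)}{\det(D+G)}\quad\text{if }z=\Phi(v),
\]
and $\Psi=0$ outside the range of $\Phi$. Then $\Psi$ is continuous and $|\Psi|\le\sup|\psi|$. For every continuous compactly supported $\eta$, a change of variables gives
\[
\int\eta(z)\Psi(z)\dd z=\int\eta(Gv-y)\,\psi(v)\det(D+tG)\dd v .
\]
Taking expectations, we find for almost every $z$ near $0$ that
\[
\E\Psi(z)=\int\psi(v)\,f_v(y+z)\,\E[\det(D+tG)\mid Gv=y+z]\dd v .
\]
The left side is continuous in $z$ by dominated convergence. The right side is continuous near $0$ by the explicit laws above. So the identity holds at $z=0$.

Given $Gv=y$, we have $G=yy^\top+G'$. Since $(D+tG')v=y$ and $v^\top y=1$, the matrix determinant lemma gives
\[
\det(D+tG)=(1+t)\det(D+tG').
\]
Together with (\ref{eq:pgf}), this yields
\[
\E[\psi(\hat v)\,t^K;\cE]=2\int\psi(v)\,f_v(y)\,\E\det(D+tG')\dd v .
\]
By the Cauchy--Binet formula, $\E\det G'_J=\frac{(n-1)!}{(n-k-1)!}\det\Sigma^v_J$ for $|J|=k<n$. We compare coefficients of $t^k$ and use the duplication formula for $\Gamma$. The density of $\hat v$ on $\cE\cap\{K=k\}$ is then
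\[
\frac{2^{(n-1)/2}\,\Gamma(\frac{n+1}2)}{a^{(n+1)/2}}\cdot\frac{m_k(v)\,e^{-c/2}}{(n-k-1)!}.
\]
The first factor equals $\int_0^\infty s^ne^{-s^2a/2}\dd s$. Given $\hat v=v$ and $K=k$, the density of $\gamma$ is proportional to $s^ne^{-s^2a/2}$. This proves (\ref{eq:density}).
\end{proof}

\section{Limiting behavior as $p\to\infty$}

All laws in this appendix are conditional on $\cE$. By Theorem~\ref{thm:binomial}, $K$ is a $\mathrm{Bin}(p-1,1/2)$ variable conditioned on $K<n$. Note that $\pi_{k-1}/\pi_k=k/(p-k)$.

If $\alpha>1/2$, the conditioning event has probability tending to one, so $K/p\to1/2$. If $\alpha\le1/2$, the ratio $\pi_{k-1}/\pi_k$ is at most a constant below one for $k\le(\alpha-\delta)p$, for each $\delta>0$. So $K/p\to\alpha$. With (\ref{eq:gamma}), we obtain in probability
\begin{equation}\label{eq:LLN}
K/p\to\kappa=\min(\alpha,1/2),\qquad \gamma/p\to\alpha-\kappa .
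\end{equation}
If $\alpha<1/2$, the ratio is at most a constant below one for all $k<n$, once $p$ is large. It tends to $\alpha/(1-\alpha)$ when $n-k$ is fixed. Hence $n-K$ has uniformly geometric tails. It converges in law to a geometric variable on $\{1,2,\dots\}$ with mean $(1-\alpha)/(1-2\alpha)$. By (\ref{eq:gamma}), $\gamma$ converges to the exponential law with the same mean, and all its moments stay bounded.

\begin{proof}[Proof of Corollary~\ref{cor:Q}]
By the definition of $\gamma$, we have $Q=nR^2/\gamma^2$. Since $R^2/n\to1$, it follows that $n/\sqrt Q=\gamma\,(1+o_{\PP}(1))$. Parts (a) and (c) follow from the limits of $\gamma$ above. In (b), the de Moivre--Laplace theorem shows that $2(n-K)/\sqrt p$ converges in law to $\xi-Z$ conditioned to be positive. Then $\gamma/(n-K)\to1$ and $2n/p\to1$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
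The vector $z=\gamma\hat v$ equals $R\hat w/\|\hat w\|$. Hence
\begin{equation}\label{eq:rho}
\sqrt p\,R\rho=\sum_iz_i,
\end{equation}
and $R$ is independent of $\rho$. By (\ref{eq:product}), we may take the $z_i$ to be independent given $(K,\gamma,L)$. Then $K+1$ of them have density $q^+_{\gamma/p}$, and the rest have density $q^-_{\gamma/p}$.

Let $\mu_\pm(\theta)$ be the mean of $q^\pm_\theta$. These functions are continuous on $\R_+$. The representations $\sqrt T$ and $\sqrt{T+Z^2}$ give
\begin{equation}\label{eq:mu}
\mu_-(\theta)\le\sqrt\theta,\qquad \sqrt{2/\pi}\le\mu_+(\theta)\le\sqrt{2/\pi}+\mu_-(\theta).
\end{equation}
So they extend continuously by $\mu_-(0)=0$ and $\mu_+(0)=\sqrt{2/\pi}$.

The conditional variance of $\sum_iz_i$ is at most $\gamma+K+1$. By Chebyshev's inequality and (\ref{eq:LLN}),
\[
\frac1p\sum_iz_i\to\kappa\,\mu_+(\alpha-\kappa)+(1-\kappa)\,\mu_-(\alpha-\kappa).
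\]
For $\alpha\le1/2$, the limit is $\alpha\sqrt{2/\pi}$. For $\alpha>1/2$, put $\theta=\alpha-1/2$. The limit is then the mean of the density
\[
\tfrac12(q^+_\theta+q^-_\theta)(z)=(1+\theta/z^2)\,\phi(z-\theta/z).
\]
This is the density of the positive root of $z-\theta/z=Z$, whose mean is $\frac12\E\sqrt{Z^2+4\theta}$. Since $R/\sqrt p\to\sqrt\alpha$, we obtain (\ref{eq:cos}) for $\alpha>0$.

Now let $\alpha=0$. Taking expectations in (\ref{eq:rho}) gives
\[
\sqrt p\;\E R\;\E\rho=\E\bigl[(K+1)(\mu_+-\mu_-)(\gamma/p)\bigr]+p\,\E\mu_-(\gamma/p).
\]
By (\ref{eq:mu}) and $\E(n-K)\to1$, the first term is $(1+o(1))\,n\sqrt{2/\pi}$. For the second, the substitution $z=\sqrt\theta\,e^{x/2}$ gives
\[
\mu_-(\theta)=\sqrt{\frac2\pi}\,\theta\int_0^\infty e^{-\theta(\cosh x-1)}\dd x
=\sqrt{\frac2\pi}\,\theta\log\frac1\theta+O(\theta+\theta^2),
\]
uniformly in $\theta>0$. Here we used that the integral is $\log(1/\theta)+O(1)$ for $\theta\le1$ and is bounded for $\theta\ge1$. Since $\E\gamma\to1$ and $\E\gamma^2$ is bounded, the second term is $(1+o(1))\sqrt{2/\pi}\,\log p$.

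Finally, $\E R=\sqrt2\,\Gamma(\frac n2+1)/\Gamma(\frac{n+1}2)$, and (\ref{eq:hdlss}) follows. Its right side is $O((n+\log p)/\sqrt{np})=o(1)$, which proves (\ref{eq:cos}) for $\alpha=0$.
\end{proof}

\end{document}
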